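# Sharp Factorization of Forward–Backward Operators into Firmly Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezeora and Izuchukwu [Filomat 32 (2018), 2921–2932] treat the operator $J_\lambda^M(I-\lambda f)$, with $M$ maximal monotone, $f$ $\alpha$-inverse strongly monotone and $0<\lambda<2\alpha$, as firmly nonexpansive. It need not be, and we determine how much of this claim can be recovered by factorization. Let $H$ be a separable real Hilbert space of dimension at least two. For given $\lambda$ and $\alpha$, all such operators on $H$ are restrictions of compositions of $m$ firmly nonexpansive mappings of $H\oplus E$ if and only if $\lambda\le\alpha(1+\cos^m(\pi/m))$ and, when $\lambda>\alpha$, also $\dim E\ge\dim H$. In $\mathbb R^d$, the bound on the dimension persists for gradient steps and for pointwise limits of arbitrarily long compositions. As an application, we write their split minimization algorithm as an anchored product of proximal mappings, and the CQ algorithm as a method of cyclic projections.

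*Keywords.* Split variational inclusion; averaged mapping; firmly nonexpansive mapping; factorization; lower bound.

## 1. Introduction

All Hilbert spaces in this paper are real. A self-mapping $T$ of a Hilbert space $H$ is called

(i) *nonexpansive* if it is $1$-Lipschitz;

(ii) *$\theta$-averaged*, where $0<\theta<1$, if $T=(1-\theta)I+\theta S$ with $S$ nonexpansive;

(iii) *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if
$$\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2\quad\forall x,y\in H;$$

(iv) *firmly nonexpansive* if (iii) holds with $\alpha=1$.

We write $J^M_\lambda=(I+\lambda M)^{-1}$ for the resolvent of a maximal monotone mapping $M$. A *proximal mapping* is a resolvent $\operatorname{prox}_\varphi=(I+\partial\varphi)^{-1}$, where $\varphi$ is proper, convex and lower semicontinuous. For a nonempty closed convex set $C$, the symbols $P_C$, $N_C$ and $\iota_C$ denote the metric projection, the normal cone and the indicator function.

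Let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [7] asks for $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed and convex. Byrne [6] solved it by the CQ algorithm
$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big),\qquad 0<\gamma\|A\|^2<2. \tag{1}$$
Moudafi [15] replaced the two constraints by monotone inclusions. Ezeora and Izuchukwu [12] then sought $x$ with $0\in f(x)+M(x)$ such that $Ax$ is fixed by a strict pseudocontraction. With $S$ denoting a nonexpansive relaxation of that mapping, their algorithm is
$$\begin{cases}u_n=(1-\beta_n)x_n+\beta_nu,\\ y_n=P_C\big(u_n-\gamma_nA^*(I-S)Au_n\big),\\ x_{n+1}=J^M_\lambda(I-\lambda f)y_n,\end{cases} \tag{2}$$
where $f$ is $\alpha$-inverse strongly monotone, $0<\lambda<2\alpha$ and $0<\gamma_n\|A\|^2<1$.

Each of the last two steps of (2) applies a member of the class
$$\mathcal F_\omega(H)=\{J(I-\omega G):\ J,G:H\to H\text{ firmly nonexpansive}\},\qquad 0<\omega<2.$$
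The second step has $\omega=2\gamma_n\|A\|^2$, by [12, Lemma 2.3]. The third has $G=\alpha f$ and $\omega=\lambda/\alpha$. In fact $\mathcal F_\omega(H)$ is exactly the class of forward–backward operators with $\lambda/\alpha=\omega$.

In the proof of [12, Proposition 3.1], these operators are said to be firmly nonexpansive because they are averaged. That proposition concludes that $\|Tx-y\|^2+\|x-Tx\|^2\le\|x-y\|^2$ whenever $Ty=y$.

**Remark 1.1.** This fails for every $\omega$. In $\mathbb R^2$, let $G$ and $J$ be the projections onto the lines spanned by $(1,0)$ and $(1,1)$, and let $T=J(I-\omega G)$. Then $T0=0$, while $x=(2,\omega-2)$ gives $\langle Tx,x\rangle=-\omega^2/2<0$. Where the proposition is used in [12], the usual inequality for averaged mappings can take its place.

Our question is how far the identification of the two classes can be made true. One direction is well understood. Compositions of firmly nonexpansive mappings are averaged, with constants obtained by Ogura and Yamada [16] and by Combettes and Yamada [10]. Huang, Ryu and Yin [14] proved that the constant for two factors is tight; see also [13, 20, 23]. We study the converse direction, for which we know of no earlier nonlinear result.

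**Definition 1.2.** Let $E$ be a Hilbert space, and identify $H$ with $H\oplus\{0\}$. An *$(m,E)$-factorization* of $T:H\to H$ consists of firmly nonexpansive self-mappings $R_1,\dots,R_m$ of $H\oplus E$ such that $R_m\cdots R_1x=Tx$ for all $x\in H$.

The claim in [12] is that $m=1$ and $E=\{0\}$ always suffice. Put
$$\omega_m=1+\cos^m\frac{\pi}{m},\qquad \nu(\omega)=\min\{m\ge1:\omega\le\omega_m\}.$$
The numbers $\omega_1=0$, $\omega_2=1$, $\omega_3=9/8$, $\omega_4=5/4,\dots$ increase to $2$, and $\nu(\omega)\sim\pi^2/(2(2-\omega))$ as $\omega\to2$.

We prove that every member of $\mathcal F_\omega(H)$ has a $(\nu(\omega),H)$-factorization. For separable $H$ of dimension at least two, the number of factors cannot be reduced, and for $\omega>1$ neither can the added space (Theorem 3.4). In $\mathbb R^d$, the worst-case added dimension thus jumps from $0$ to $d$ as $\lambda$ passes $\alpha$. This effect is nonlinear. Linear mappings of $\mathbb R^d$ need at most one added dimension, whereas for each $\omega>1$ some orientation-preserving piecewise affine homeomorphisms need at least $d-1$ (Theorems 3.7 and 3.8).

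Several earlier ideas enter the proofs. The constant $\cos^m(\pi/m)$ comes from successive projections onto equally spaced lines. Products of linear projections are studied by Oikhberg [17], and our Lemma 2.2 is an angle estimate of the kind used in [14, 20]. Enlarging the space to represent averages and linear compositions is the method of Pierra [18] and Combettes [9].

The closest geometric results concern the Kneser–Poulsen problem. Every contraction of a finite subset of $\mathbb R^d$ can be carried out continuously in $\mathbb R^{2d}$ [1, 5], and $2d$ is optimal [4, 8]. The examples in [4, 8] turn segments over without shortening them, so they are not averaged. We need an obstruction for averaging constants arbitrarily close to $1/2$. For this we adapt Shephard's argument for the indecomposability of polytopes [21].

## 2. Preliminaries

We use the Borsuk–Ulam theorem and the basic properties of the Brouwer degree [11], together with the following lemmas.

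**Lemma 2.1.** [3] *Let $T:H\to H$.*

(i) *$T$ is firmly nonexpansive if and only if $I-T$ is, if and only if $2T-I$ is nonexpansive, if and only if $T=(I+W)^{-1}$ for a maximal monotone $W$.*

(ii) *$T$ is $\theta$-averaged if and only if, with $\kappa=\theta/(1-\theta)$,*
$$\|(I-T)x-(I-T)y\|^2\le\kappa\big(\|x-y\|^2-\|Tx-Ty\|^2\big)\quad\forall x,y\in H.$$
*Finite compositions of averaged mappings are averaged.*

(iii) *If $T$ is nonexpansive and is the gradient of a convex function, then $I-T$ is a proximal mapping. Every metric projection is such a gradient.*

**Lemma 2.2.** *Let $T$ have an $(m,E)$-factorization, and let $Tx\ne Ty$. If $\phi\in[0,\pi]$ is the angle between $x-y$ and $Tx-Ty$, then*
$$\|Tx-Ty\|\le\cos^m(\phi/m)\,\|x-y\|.$$

*Proof.* Put $z_0=x-y$ and $z_j=R_j\cdots R_1x-R_j\cdots R_1y$. These vectors are nonzero, and
$$\|z_j\|^2\le\langle z_j,z_{j-1}\rangle. \tag{3}$$
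Hence the angle $\phi_j$ between $z_{j-1}$ and $z_j$ is less than $\pi/2$, and $\|z_j\|\le\|z_{j-1}\|\cos\phi_j$. Since $\phi\le\sum_j\phi_j$ and $\log\cos$ is concave and decreasing on $[0,\pi/2)$, we obtain $\prod_j\cos\phi_j\le\cos^m(\phi/m)$. □

**Lemma 2.3.** *Let $R=R_m\cdots R_1$ be a composition of firmly nonexpansive mappings. Let $\Phi_t$, $0\le t\le1$, interpolate linearly between the mappings $\Phi_0=I$ and $\Phi_{j/m}=R_j\cdots R_1$. Then, for all $t,x,y$,*

(i) $\|Rx-Ry\|\le\|\Phi_tx-\Phi_ty\|\le\|x-y\|$;

(ii) *$Rx-Ry=x-y$ implies $\Phi_tx-\Phi_ty=x-y$.*

*Proof.* Define $z_j$ as above. For $0\le s\le 1$, the derivative of $\|z_{j-1}+s(z_j-z_{j-1})\|^2$ is at most $2\langle z_j,z_j-z_{j-1}\rangle$, which is nonpositive by (3). This proves (i). Also, (3) says that $\|z_j-z_{j-1}\|^2\le\|z_{j-1}\|^2-\|z_j\|^2$. Summing over $j$ proves (ii). □

For the next lemma, let $h$ be a proper lower semicontinuous convex function on $\mathbb R^d$, and let $B$ be a matrix such that $B-I$ is monotone. Then
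$$G=(B+\partial h)^{-1} \tag{4}$$
is the resolvent of the maximal monotone mapping $B-I+\partial h$. So $G$ is firmly nonexpansive, and $G(Bk+n)=k$ whenever $n\in\partial h(k)$.

Call a segment $[v,w]$, $v\ne w$, *rigid* if $\partial h(v)\cap\partial h(w)$ is nonempty and the differences of its elements span $(v-w)^\perp$. Let $\Pi$ denote the projection of $\mathbb R^d\oplus E$ onto $\mathbb R^d$.

**Lemma 2.4.** *Let $G$ be given by (4). Let $\Phi:\mathbb R^d\to\mathbb R^d\oplus E$ be nonexpansive, with $\Phi x-\Phi y=x-y$ whenever $Gx=Gy$. Write $\Phi x=x-\Psi(Gx)$. Then each rigid segment $[v,w]$ has a ratio $s_{vw}\in\mathbb R$ such that*
$$\Pi(\Psi v-\Psi w)=s_{vw}(v-w).$$
*If all edges of a nondegenerate simplex are rigid, then their ratios are equal.*

*Proof.* Let $n,n'\in\partial h(v)\cap\partial h(w)$ and $k,l\in[v,w]$. The sets $(\partial h)^{-1}(n)$ and $(\partial h)^{-1}(n')$ are convex, so $n,n'\in\partial h(k)\cap\partial h(l)$. Put $\Delta=\Psi k-\Psi l$. Nonexpansiveness at the points $Bk+n$ and $Bl+n'$ gives
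$$\|\Delta\|^2\le2\langle B(k-l)+n-n',\Delta\rangle.$$
The choice $n'=n$ yields $\|\Delta\|\le2\|B\|\|k-l\|$. Using the inequality for both orders of $n,n'$, we get
$$|\langle n-n',\Psi k-\Psi l\rangle|\le2\|B\|^2\|k-l\|^2.$$
Thus $\langle n-n',\Psi(\cdot)\rangle$ has zero derivative along $[v,w]$ and is constant there. This proves the first assertion.

For three vertices $u,v,w$ of the simplex we have
$$s_{uv}(u-v)+s_{vw}(v-w)+s_{wu}(w-u)=0.$$
Affine independence forces the three ratios to agree. Any two edges of a simplex are linked by a chain of triangles, so the second assertion follows. □

## 3. Main Results

**Proposition 3.1.** *Let $H$ be any Hilbert space and let $0<\omega\le\omega_m$. Then every $T\in\mathcal F_\omega(H)$ has an $(m,H)$-factorization.*

*Proof.* Since $\omega_1=0$, we have $m\ge2$. The function $1-\cos^{m-1}\vartheta\,\cos((m-1)\vartheta)$ equals $0$ at $\vartheta=0$ and $\omega_m$ at $\vartheta=\pi/m$. Fix $\vartheta\in(0,\pi/m]$ at which it equals $\omega$, and put $c=\cos\vartheta$.

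Write $T=J(I-\omega G)$ and $I-G=(I+W)^{-1}$, with $W$ maximal monotone. For $1\le j\le m-1$, set
$$\sigma_j=\sin j\vartheta>0,\qquad \tau_j=c^{j-1}\sin\vartheta>0,\qquad L_j(x,y)=(\sin j\vartheta)x-(\cos j\vartheta)y,$$
where $c^0=1$. Define on $H\oplus H$
$$W_jz=\tau_jL_j^*W(L_jz/\sigma_j),\qquad R_j=(I+W_j)^{-1}. \tag{5}$$
After a rotation of the two coordinates, $W_j$ is the product of $\tau_jW(\cdot/\sigma_j)$ and the zero operator. It is therefore maximal monotone, and $R_j$ is firmly nonexpansive. The mapping
$$R_m(x,y)=(Jx,0) \tag{6}$$
is firmly nonexpansive as well.

Fix $x\in H$ and put $g=Gx$ and $p=x-g$, so that $g\in Wp$. Let
$$z_j=\big(p+c^j(\cos j\vartheta)g,\ c^j(\sin j\vartheta)g\big),\qquad 0\le j\le m-1.$$
Then $z_0=(x,0)$. For $j\ge1$ we have $L_jz_j=\sigma_jp$, and the subtraction formulas for $(j-1)\vartheta=j\vartheta-\vartheta$ give
$$z_{j-1}-z_j=\tau_j\big((\sin j\vartheta)g,\,-(\cos j\vartheta)g\big)=\tau_jL_j^*g\in W_jz_j.$$
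Hence $z_j=R_jz_{j-1}$. By the choice of $\vartheta$, the first component of $z_{m-1}$ is $p+(1-\omega)g=x-\omega Gx$. Therefore $R_mz_{m-1}=(Tx,0)$. □

**Proposition 3.2.** *Let $1<\omega<2$, and let $G$ be any firmly nonexpansive mapping whose least Lipschitz constant is $1$. If $I-\omega G$ has an $(m,E)$-factorization for some $E$, then $\omega\le\omega_m$.*

*Proof.* Choose $x_n\ne y_n$ such that the vectors
$$e_n=\frac{x_n-y_n}{\|x_n-y_n\|},\qquad g_n=\frac{Gx_n-Gy_n}{\|x_n-y_n\|}$$
satisfy $\|g_n\|\to1$. Firm nonexpansiveness gives $\|e_n-g_n\|^2\le1-\|g_n\|^2\to0$. So the norm of $e_n-\omega g_n$ tends to $\omega-1$, and its angle with $e_n$ tends to $\pi$. Lemma 2.2 yields $\omega-1\le\cos^m(\pi/m)$. □

We next show that additional factors cannot make up for a missing dimension, even approximately.

**Theorem 3.3.** *Let $d\ge1$ and $1<\omega<2$. There is a convex function $F$ on $\mathbb R^d$ with nonexpansive gradient such that $T=I-\omega\nabla F$ has the following property. If $\dim E<d$, then no sequence of finite compositions of firmly nonexpansive self-mappings of $\mathbb R^d\oplus E$ converges to $T$ pointwise on $\mathbb R^d$.*

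*Proof.* Extending the factors by the identity, we may assume that $E=\mathbb R^{d-1}$. Put $r=\omega-1$.

**Case 1: $d\ne2$.** Let $\eta=r/3$. For $d\ge3$, choose a finite $\eta$-net of the unit sphere in general position, and let $K$ be its convex hull. Then $K$ is a simplicial $d$-polytope whose vertices are the points of the net. For $d=1$, let $K=[-1,1]$. Take $\nabla F=P_K$, which is (4) with $B=I$ and $h=\iota_K$. Suppose that compositions $R^{(i)}$ converge pointwise to $T=I-\omega P_K$.

Fix distinct vertices $v_0,w_0$. For a mapping $\Phi$, put
$$\chi(\Phi)=\langle\Phi v_0-\Phi w_0,\ \Phi(2v_0)-\Phi v_0\rangle.$$
Since $P_K(2v_0)=v_0$, we have
$$\chi(I)=\langle v_0-w_0,v_0\rangle>0,\qquad \chi(T)=-r\chi(I)<0.$$
For large $i$, the path of Lemma 2.3 from $I$ to $R^{(i)}$ therefore contains a mapping with $\chi=0$. Restrict these mappings to $\mathbb R^d$ and subtract their values at $0$. The Arzelà–Ascoli theorem gives a limit $\Phi:\mathbb R^d\to\mathbb R^d\oplus E$ with $\Phi0=0$, $\chi(\Phi)=0$ and
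$$\|Tx-Ty\|\le\|\Phi x-\Phi y\|\le\|x-y\|. \tag{7}$$

The left side of (7) is at least $\|x-y\|-2\omega$. Hence a subsequence of the mappings $x\mapsto\Phi(jx)/j$, $j\in\mathbb N$, converges pointwise to an isometry fixing $0$, which must be linear. Composing $\Phi$ with an orthogonal transformation preserves $\chi$ and (7). So we may assume that this isometry is the inclusion of $\mathbb R^d$.

Let $k\in K$ and $n\in N_K(k)$. On the ray $\{k+tn:t\ge0\}$, the mapping $T$ is a translation. By (7), $\Phi$ is isometric on this ray, so $\Phi(k+tn)=\Phi k+tn'$ for some vector $n'$. Dividing by $t$ and passing to the limit along the subsequence gives $n'=n$. Thus $\Phi$ satisfies the hypothesis of Lemma 2.4.

Every edge of $K$ is rigid, since its normal cone has dimension $d-1$. For $d\ge3$, the facets are simplices and adjacent facets share an edge. For $d=1$, there is only one edge. In both situations all edges have one ratio $s$, and so
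$$\Pi(\Phi v-\Phi w)=(1-s)(v-w)\quad\text{for all vertices }v,w.$$
Since $\Phi(2v_0)-\Phi v_0=v_0$, we get $0=\chi(\Phi)=(1-s)\chi(I)$. Hence $s=1$, and $\Pi\Phi$ is constant on the vertices.

Let $\Phi_E$ be the component of $\Phi$ in $E=\mathbb R^{d-1}$. By the Borsuk–Ulam theorem (trivially, if $d=1$), there is a unit vector $x$ with $\Phi_E(x)=\Phi_E(-x)$. Choose vertices $v$ and $w$ within distance $\eta$ of $x$ and $-x$. Then (7) gives
$$r(2-2\eta)\le r\|v-w\|=\|Tv-Tw\|\le\|\Phi v-\Phi w\|=\|\Phi_Ev-\Phi_Ew\|\le2\eta.$$
This contradicts $\eta=r/3<1/3$.

**Case 2: $d=2$.** The edges of a polygon need not have a common ratio. We use instead a double covering, in the spirit of [22]. Identify $\mathbb R^2$ with $\mathbb C$. Let $\psi$ be smooth and compactly supported, with $\psi(z)=\operatorname{Re}z^3/3$ for $|z|\le3$. Choose $\delta>0$ such that $\delta\|\nabla^2\psi\|\le r$ everywhere, and let
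$$F(z)=\frac1\omega\Big(\frac{|z|^2}2-\delta\psi(z)\Big).$$
The Hessian of $F$ has its spectrum in $[0,1]$, and $Tz=\delta\bar z^{\,2}$ for $|z|\le2$.

Suppose that $T$ is a pointwise limit of compositions. These are nonexpansive, so the convergence is uniform on $|z|\le2$. Take a composition close to $T$ and replace each factor $R_j$ by the injective mapping $(1-\varepsilon)R_j+\varepsilon I$, with $\varepsilon>0$ small. We obtain a continuous injection $(R',R''):\mathbb C\to\mathbb C\times\mathbb R$ with $|R'-T|<\delta$ on $|z|\le2$. For $|a|=1$ and $|b|\le1$, put
$$D_a(b)=a\big(R'(b+a)-R'(b-a)\big),\qquad q_a(b)=R''(b+a)-R''(b-a).$$
Then $|D_a(b)-4\delta\bar b|<2\delta$. So $D_a$ has no zero on the unit circle and has degree $-1$ on the unit disc. By injectivity, $D_a$ and $q_a$ have no common zero. The integers
$$n_\pm(a)=\deg\big(D_a,\{b:|b|<1,\ \pm q_a(b)>0\},0\big)$$
are therefore defined, and their sum is $-1$. By homotopy invariance for varying domains, they do not depend on $a$. But $D_{-a}=D_a$ and $q_{-a}=-q_a$, so $n_+=n_-$. This gives $2n_+=-1$, a contradiction. □

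We can now determine all admissible pairs $(m,E)$.

**Theorem 3.4.** *Let $H$ be separable with $\dim H\ge2$, let $E$ be a Hilbert space, and let $m\ge1$ and $0<\omega<2$. Every member of $\mathcal F_\omega(H)$ has an $(m,E)$-factorization if and only if both of the following hold:*

(i) $\omega\le1+\cos^m(\pi/m)$;

(ii) *$\omega\le1$ or $\dim E\ge\dim H$.*

*Proof.* Assume (i) and (ii), so that $m\ge2$. If $\omega\le1$, then $I-\omega G$ is firmly nonexpansive, and $J(I-\omega G)$ is already a composition of two such mappings. If $\omega>1$, then $E$ contains a copy of $H$, and Proposition 3.1 applies. In either case, we add identity factors and extend by the identity as needed.

Conversely, (i) is necessary by Proposition 3.2 with $G=I$ when $\omega>1$. When $\omega\le1$, it is necessary by Remark 1.1, applied in a plane of $H$.

To prove (ii), let $\omega>1$ and let $d\le\dim H$ be finite. Write $H=\mathbb R^d\oplus H'$, and let $T_d$ be the mapping of Theorem 3.3. Then $T_d\oplus I\in\mathcal F_\omega(H)$. Take an $(m,E)$-factorization of this mapping and put $S_j=R_j\cdots R_1$. For $x,x'\in\mathbb R^d$ and $y\in H'$, Lemma 2.3(ii) gives $S_j(x+y)=S_jx+y$. Consequently
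$$\|S_jx-S_jx'+y\|^2\le\|x-x'\|^2+\|y\|^2\quad\forall y\in H',$$
which forces $S_jx-S_jx'\perp H'$. So the $H'$-component of $S_jx$ is a constant $c_j$, with $c_0=0$.

Let $\Pi'$ be the projection onto $\mathbb R^d\oplus E$. The mappings $z\mapsto\Pi'R_j(z+c_{j-1})$ are firmly nonexpansive on $\mathbb R^d\oplus E$, and they factorize $T_d$. Theorem 3.3 gives $\dim E\ge d$. As $H$ is separable and $d$ was arbitrary, (ii) follows. □

The mappings $I-2\theta G$ with $G$ firmly nonexpansive are exactly the $\theta$-averaged ones. Lemma 2.1(ii) and Propositions 3.1 and 3.2 therefore give a converse of the composition rule.

**Corollary 3.5.** *A self-mapping of a Hilbert space $H\ne\{0\}$ is averaged if and only if it is the restriction of a finite composition of firmly nonexpansive self-mappings of $H\oplus H$. For $\theta$-averaged mappings, $\nu(2\theta)$ factors suffice, and for $\theta>1/2$ this number is optimal.*

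For the whole iteration (2), we obtain the number of factors up to a factor of two.

**Corollary 3.6.** *With the data of (2), let*
$$T=J_\lambda^M(I-\lambda f)P_C\big(I-\gamma_nA^*(I-S)A\big),\qquad \nu_1=\nu(2\gamma_n\|A\|^2),\qquad \nu_2=\nu(\lambda/\alpha).$$
*Then $T$ has a $(\nu_1+\nu_2,H_1)$-factorization. For all admissible values of $\gamma_n\|A\|^2$ and $\lambda/\alpha$, some instance in $\mathbb R^2$ needs at least $\max\{\nu_1,\nu_2\}$ factors. When $2\gamma_n\|A\|^2=\lambda/\alpha=1$, some instance needs $\nu_1+\nu_2=4$.*

*Proof.* For the upper bound, apply Proposition 3.1 twice.

For the lower bounds, take $A=I$ and $S=I-2G$, so that the second step of (2) is $P_C(I-2\gamma_nG)$. Either step can be made the identity. The other can be made $(1-\omega)I$ if its parameter $\omega$ exceeds $1$, and the mapping of Remark 1.1 otherwise. This gives the bound $\max\{\nu_1,\nu_2\}$.

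If both parameters equal $1$, choose the four mappings composing $T$ to be the projections onto the lines at angles $j\pi/4$, $j=1,\dots,4$. Then $T0=0$ and $T(1,0)=(-1/4,0)$, so Lemma 2.2 gives $m\ge4$. □

We now examine which mappings need many added dimensions. Linear ones do not. The determinant condition below parallels Ballantine's theorem on products of positive definite matrices [2].

**Theorem 3.7.** *A linear $\theta$-averaged mapping $T$ of $\mathbb R^d$ is a finite composition of firmly nonexpansive self-mappings of $\mathbb R^d$ if and only if $\det T\ge0$. In that case the factors can be chosen linear, and their number can be bounded in terms of $\theta$ alone. In all cases, one added dimension suffices.*

*Proof.* Suppose that $T$ is such a composition and is invertible. By Lemma 2.3(i), the mappings $\Phi_t-\Phi_t0$ form a homotopy from $I$ to $T$ with no zero on the unit sphere. So $T$ has degree $1$, and $\det T>0$.

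Conversely, let $\det T\ge0$. Put $D=I-T^*T$ and $V_t=(I-tD)^{1/2}$ for $0\le t\le1$. There is a polar decomposition $T=UV_1$ with $U\in SO(d)$. Write $U=e^W$, where $W$ is skew-symmetric and $\|W\|\le\pi$. Then $\|Wx\|\le\frac\pi2\|x-Ux\|$ for all $x$.

Fix $x$ and put $\rho=\langle Dx,x\rangle^{1/2}$. Since $0\le D\le I$, we have $\|x-V_tx\|\le\rho$ and $\|Dx\|\le\rho$. Lemma 2.1(ii) gives $\|x-Tx\|\le\sqrt\kappa\,\rho$. Thus
$$\|x-Ux\|\le(\sqrt\kappa+1)\rho,\qquad \|WV_tx\|\le\tfrac\pi2(\sqrt\kappa+3)\rho.$$
For $0\le t\le1/2$, the matrix $T_t=e^{2tW}V_t$ is invertible, and
$$\Big\|\frac{d}{dt}T_tx\Big\|=\big\|2WV_tx-\tfrac12V_t^{-1}Dx\big\|\le c\rho,\qquad c=\pi(\sqrt\kappa+3)+1.$$
If $0\le s\le t\le 1/2$ and $t-s\le c^{-2}$, it follows that
$$\|T_sx-T_tx\|^2\le(t-s)\rho^2=\|T_sx\|^2-\|T_tx\|^2.$$
So $T_tT_s^{-1}$ is firmly nonexpansive, and $T_{1/2}$ is a product of $\lceil c^2/2\rceil$ such matrices. The remaining factor $TT_{1/2}^{-1}=UV_1V_{1/2}^{-1}U^*$ is symmetric with spectrum in $[0,1]$, hence firmly nonexpansive.

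Finally, whatever the sign of $\det T$, the mapping $T\oplus0$ of $\mathbb R^{d+1}$ is averaged and has determinant $0$. □

For nonlinear mappings, preserving orientation is far from sufficient. Our example is modelled on the coherently oriented normal maps of Robinson [19].

**Theorem 3.8.** *Let $d\ge2$ and $1<\omega<2$. There is a firmly nonexpansive $G$ such that $T=I-\omega G$ is an orientation-preserving piecewise affine homeomorphism of $\mathbb R^d$, with locally finitely many pieces, and every $(m,E)$-factorization of $T$ has $\dim E\ge d-1$.*

*Proof.* **Construction.** Let
$$Z=-I+\mathbf 1b^{\mathsf T},\qquad \mathbf 1=(1,\dots,1)^{\mathsf T},\qquad b=(2,-2,2,\dots)^{\mathsf T}.$$
The leading principal minor of $Z$ of order $j$ is $(-1)^j(1-b_1-\dots-b_j)=1$. For a subspace $L$ and a matrix $X$, write $X_L=P_LX|_L$. The determinant on the zero space is taken to be $1$.

Take a basis $a_1,\dots,a_d$ of $\mathbb R^d$, and put $a_0=0$ and $a_{ij}=a_i-a_j$ for $0\le i<j\le d$. The hyperplanes $\langle a_{ij},k\rangle\in\mathbb Z$ cut out a linear image of the Freudenthal triangulation. Its vertices form a lattice $\Lambda$, and its faces have only finitely many direction spaces $L$.

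We can arrange that $\det Z_L>0$ for all these $L$. For a generic basis, each $L$ of dimension $j$ is a graph over the first $j$ coordinates. Apply $\operatorname{diag}(1,\tau,\dots,\tau^{d-1})$ to the triangulation. As $\tau\to0$, the image of $L$ tends to the span of the first $j$ coordinate vectors, on which the determinant is $1$. Fix a sufficiently small $\tau>0$ and the corresponding basis.

Let $\phi:\mathbb R\to\mathbb R$ be continuous with slope $l+\frac12$ on $[l,l+1]$ for each $l\in\mathbb Z$. Put
$$h(k)=\varepsilon\sum_{i<j}\phi(\langle a_{ij},k\rangle),\qquad \Sigma=\sum_{i<j}a_{ij}a_{ij}^{\mathsf T},\qquad Y=\delta Z-\varepsilon\Sigma,\qquad B=\omega I+Y.$$
Choose $\delta>0$ with $\delta\|Z\|<(\omega-1)/2$. Then choose $\varepsilon>0$ so small that $\|Y\|<\omega-1$ and $\det Y_L>0$ for all the spaces $L$. The matrix $B-I$ is monotone, and we define $G$ by (4). Thus
$$T(Bk+n)=Yk+n\qquad\text{for }n\in\partial h(k). \tag{8}$$
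The sets $\partial h(k)-\varepsilon\Sigma k$ are uniformly bounded, and they contain $0$ when $k\in\Lambda$.

Let $\sigma$ be a face with direction space $L$. On its relative interior, $\partial h$ equals a fixed polytope $N_\sigma$. This is a translate of a sum of segments normal to the hyperplanes containing $\sigma$, so its direction space is $L^\perp$. Since $\partial h$ has closed graph, $N_\sigma\subset\partial h(k)$ for all $k\in\sigma$. In particular, all edges are rigid.

**$T$ is a homeomorphism.** The polytopes $B\sigma+N_\sigma$ form a locally finite cover of $\mathbb R^d$. They are $d$-dimensional, because $\det B_L>0$. By (8), $T$ is affine on each of them, with determinant $\det Y_L/\det B_L>0$.

Again by (8), $T$ lies at bounded distance from the linear mapping $\delta Z(\omega I+\delta Z)^{-1}$, whose determinant is positive. So $T$ is proper, has degree $1$, and has finite fibres. The local degree at any point $x$ is at least $1$, as one sees by computing it at a value that is attained near $x$ and avoids the images of the boundaries of the polytopes. Every fibre therefore has exactly one point, and $T$ is a homeomorphism.

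**The lower bound.** For $v\in\Lambda$, put $x_v=(\omega I+\delta Z)v$. Then $Gx_v=v$ and $Tx_v=\delta Zv$. Given an $(m,E)$-factorization, let $\Phi_t$ be its path. By Lemma 2.3, each $\Phi_t$ satisfies the hypothesis of Lemma 2.4 on $\mathbb R^d$. Adjacent $d$-simplices share an edge, so all edges have one ratio $s(t)$. Hence
$$\Pi(\Phi_tx_v-\Phi_t0)=x_v-s(t)v\quad\forall v\in\Lambda.$$
The function $s$ is continuous, with $s(0)=0$ and $s(1)=\omega$. Choose $t$ with $s(t)=\omega-\delta$. The right side then equals $\delta(Z+I)v=\delta\langle b,v\rangle\mathbf 1$. So all the points $\Phi_tx_v$ lie in an affine subspace of dimension $1+\dim E$.

On the other hand, Lemma 2.3(i) gives
$$\delta\|Z(v-w)\|\le\|\Phi_tx_v-\Phi_tx_w\|\le\|\omega I+\delta Z\|\,\|v-w\|.$$
A ball of large radius $\rho$ contains on the order of $\rho^d$ lattice points. Since $Z$ is invertible, their images are uniformly separated, and they lie in a ball of radius $O(\rho)$. Comparing volumes gives $1+\dim E\ge d$. □

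## 4. Application to Split Convex Minimization Problems

For gradient data, the factors in Proposition 3.1 are themselves minimization steps.

**Theorem 4.1.** *Let $F:H\to\mathbb R$ be convex with $1/\alpha$-Lipschitz gradient, let $M$ be a proper lower semicontinuous convex function, and let $0<\lambda<2\alpha$. Then $\operatorname{prox}_{\lambda M}(I-\lambda\nabla F)$ is the restriction of a composition of $\nu(\lambda/\alpha)$ proximal mappings of $H\oplus H$.*

*If $M=0$, $\lambda>\alpha$, and $1/\alpha$ is the least Lipschitz constant of $\nabla F$, then no factorization in any enlarged space has fewer factors.*

*Proof.* Let $m=\nu(\lambda/\alpha)$ and $G=\alpha\nabla F$. By Lemma 2.1(iii), the operator $W$ in Proposition 3.1 is a subdifferential $\partial\varphi$. The factors (5) and (6) are then the proximal mappings of
$$z\mapsto\tau_j\sigma_j\varphi(L_jz/\sigma_j)\qquad\text{and}\qquad(x,y)\mapsto\lambda M(x)+\iota_{\{0\}}(y).$$
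The last assertion follows from Proposition 3.2. □

Now consider the split convex minimization problem of [12]: find a minimizer $x$ of $F_1+M_1$ such that $Ax$ minimizes $F_2+M_2$. Here $F_i$ and $M_i$ satisfy the hypotheses of Theorem 4.1 on $H_i$, with constants $\alpha_i$. Algorithm (40) of [12] reads $x_{n+1}=T_n((1-\beta_n)x_n+\beta_nu)$, where
$$T_n=\operatorname{prox}_{\lambda M_1}(I-\lambda\nabla F_1)\,P_C\big(I-\gamma_nA^*(I-S)A\big),\qquad S=\operatorname{prox}_{\lambda M_2}(I-\lambda\nabla F_2).$$
Although $A^*(I-S)A$ need not be a gradient, proximal factors still suffice.

**Theorem 4.2.** *If $0<\lambda<2\min\{\alpha_1,\alpha_2\}$ and $0<\gamma_n\|A\|^2\le1$, then $T_n$ is the restriction of a composition of $\nu(\lambda/\alpha_1)+\nu(\lambda/\alpha_2)+1$ proximal mappings of $(H_1\oplus H_2)^2$.*

*Proof.* For $0<t\le\|A\|^{-2}$, define $\hat A:H_1\oplus H_2\to H_2$ by
$$\hat A(x,y)=\sqrt t\,Ax+(I-tAA^*)^{1/2}y,$$
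so that $\hat A\hat A^*=I$. Put $S_ty=\sqrt t\,S(y/\sqrt t)$ and
$$\hat S=I-\hat A^*\hat A+\hat A^*S_t\hat A. \tag{9}$$
In the decomposition $\ker\hat A\oplus\hat A^*H_2$, the mapping $\hat S$ is $I\oplus S_t$. The first component of $\hat S(x,0)$ is $x-tA^*(I-S)Ax$.

Take $t=\gamma_n$. Rescaling preserves proximal mappings, so Theorem 4.1 factorizes $\hat S$ into $\nu(\lambda/\alpha_2)$ of them, using one more copy of $H_2$. Follow these by the projection onto $C\times\{0\}$. Then apply the $\nu(\lambda/\alpha_1)$ factors of $\operatorname{prox}_{\lambda M_1}(I-\lambda\nabla F_1)$, using one more copy of $H_1$. Each factor acts as the identity on the coordinates that it does not use. The composition agrees with $T_n$ on $H_1$. □

For the split feasibility problem, all factors can be taken to be metric projections.

**Corollary 4.3.** *If $0<\gamma\|A\|^2\le1+\cos^m(\pi/m)$, then there are $m$ closed convex subsets of $(H_1\oplus H_2)^2$ such that each step of the CQ algorithm (1) is one cycle of metric projections onto them. For every $m\ge2$, this bound on $\gamma\|A\|^2$ is best possible.*

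*Proof.* Use (9) with $t=\|A\|^{-2}$ and $S=P_Q$. Then $\hat S=P_K$ for $K=\hat A^{-1}(\sqrt t\,Q)$. With $\omega=\gamma\|A\|^2$, the CQ operator is the restriction to $H_1$ of
$$P_{C\times\{0\}}\big(I-\omega(I-P_K)\big).$$
Apply Proposition 3.1 with $W=N_K$. The factors (5) are the projections onto the sets $\{z:L_jz\in\sigma_jK\}$, and (6) is the projection onto the embedded copy of $C$.

For sharpness, take $H_1=H_2=C$, $A=I$ and any nonempty closed convex $Q\ne H_2$. The least Lipschitz constant of $I-P_Q$ is $1$, as one sees by comparing a point $x\notin Q$ with $P_Qx$. Proposition 3.2 then excludes every $\gamma\in(\omega_m,2)$. □
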